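# Uniform Convergence of Generalized Conditional Fréchet Means without Convexity, with Elementary Proofs for Fréchet Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Xu and Wood (2026) prove uniform convergence of generalized conditional Fréchet means under a convexity-type condition on the empirical cost function, and apply the result to four Fréchet regression models. We show that the condition can be deleted. Their first general theorem follows from the definition of a minimizer and their second from the classical basic inequality of M-estimation, in any metric space and for set-valued means. The remaining work is to prove uniform convergence of the cost in a given model. We reduce this to a problem with a bounded scalar response, and solve it for global, local, kernel and $k$-nearest neighbor Fréchet regression under the original bandwidth conditions. The tools are the law of large numbers, Sauer's lemma and one exponential inequality, which we prove. No weak convergence theory, entropy integral or Gaussian approximation is used.

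## 1. Introduction

Object oriented data, such as networks, shapes and distributions, often lie in a metric space with no linear structure. Their center is defined by minimizing an expected cost (Fréchet, 1948). Letting the cost depend on a predictor gives generalized conditional Fréchet means and, in particular, Fréchet regression (Davis et al., 2010; Petersen and Müller, 2019). Many uses of these estimators require convergence that is uniform in the predictor.

Petersen and Müller (2019) and Chen and Müller (2022) obtain uniformity through asymptotic equicontinuity of the estimator, assuming that the empirical minimizer is well separated. Hong, Xu and Wood (2026), henceforth HXW, replace that assumption by their Condition (R0), which requires a convexity inequality at a point between a population minimizer and an empirical one. Their main results, Theorems 1 and 2, rest on a proposition derived from (R0), and five further propositions are devoted to verifying (R0) in particular spaces. Their Theorems 3–6 treat four regression models using weak convergence in $l^\infty$, Donsker classes and kernel estimates from Chen and Müller (2022). The latter depend on the Gaussian approximations of Silverman (1978) and Mack and Silverman (1982).

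This paper proves Theorems 1–6 of HXW directly, and keeps their numbering. In summary, we give:

- Proofs of Theorems 1 and 2 that use no part of (R0). All six propositions on that condition can then be omitted.
- A reduction of uniform convergence in Fréchet regression to a scalar problem, valid for signed weights.
- Elementary solutions of that problem for all four models, with continuity in place of differentiability assumptions on the distribution.

The inequality that proves Theorem 2 is not new. It is the argument of van der Vaart (1998, Theorem 5.7), used uniformly over an index by Portier (2015, Theorem 1). For that step alone, our proof is simpler than that of HXW but only matches the classical one. It is the whole argument, from the sample to the regression estimators, that is simpler than any other we know.

Section 2 states the general theorems and discusses the closest earlier work. Section 3 treats Fréchet regression, and Section 4 concludes. The proofs are in the supplementary material that follows.

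## 2. Uniform convergence of generalized conditional Fréchet mean sets

Let $(\Omega,d)$ be any metric space and $\mathcal X$ any set. Let $M:\Omega\times\mathcal X\to\mathbb R$ be a population cost, and let $\widehat M$ be a random cost on the same domain, depending on the sample size $n$. Put

$$
m(x)=\operatorname*{arg\,min}_{\nu\in\Omega}M(\nu,x),\qquad
\widehat m(x)=\operatorname*{arg\,min}_{\nu\in\Omega}\widehat M(\nu,x).
$$

We assume that each $m(x)$ is nonempty. Neither set need be a singleton.

**Definition 1 (Distances involving sets).** For $\nu\in\Omega$ and $\mathcal A,\mathcal B\subseteq\Omega$, write $d(\nu,\mathcal B)=\inf_{b\in\mathcal B}d(\nu,b)$ and $d(\mathcal A,\mathcal B)=\sup_{a\in\mathcal A}d(a,\mathcal B)$, with $d(\emptyset,\mathcal B)=0$.

**Theorem 1.** *Suppose that, for every $\zeta>0$, with probability tending to one,*

$$
\inf_{x\in\mathcal X}\ \inf_{\nu:\,d(\nu,m(x))\ge\zeta}\Big\{\widehat M(\nu,x)-\sup_{m\in m(x)}\widehat M(m,x)\Big\}>0. \tag{1}
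$$

*Then $\sup_{x\in\mathcal X}d(\widehat m(x),m(x))=o_p(1)$.*

The second theorem uses the identifiability condition of HXW.

**(R1)** For every $\zeta>0$,

$$
\eta(\zeta):=\inf_{x\in\mathcal X}\ \inf_{\nu:\,d(\nu,m(x))>\zeta}\Big\{M(\nu,x)-\min_{\nu'\in\Omega}M(\nu',x)\Big\}>0 .
$$

**Theorem 2.** *Suppose that (R1) holds and that*

$$
\Delta_n:=\sup_{x\in\mathcal X}\sup_{\nu\in\Omega}\big|\widehat M(\nu,x)-M(\nu,x)\big|=o_p(1). \tag{2}
$$

*Then $\sup_{x\in\mathcal X}d(\widehat m(x),m(x))=o_p(1)$.*

HXW state (1), (2) and (R1) with $\nu$ ranging over a space that contains $\Omega$. Restricting $\nu$ to $\Omega$ only weakens these hypotheses, so Theorems 1 and 2 contain theirs.

In the usual regression setting, (R1) needs no separate verification.

**Proposition 1.** *If $\Omega$ and $\mathcal X$ are compact metric spaces, $M$ is continuous, and each $m(x)$ is a singleton, then (R1) holds.*

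### 2.1. Comparison with related work

HXW model their key proposition on Lemma 9.21 of Wainwright (2019). That lemma assumes a positive cost difference only at points at a fixed distance from the target, and uses convexity to exclude points farther away. Hypothesis (1) already covers all the farther points, which is why convexity can be dropped.

Portier (2015, Theorem 1 and Remark 2) proves Theorem 2 for unique Euclidean minimizers of sample averages. Aveni, Bladt and Mukherjee (2024, Lemma 4.4) give a set-valued version for continuous costs on spaces with the Heine–Borel property. The underlying inequality needs none of these restrictions.

In Fréchet regression, Ghosal, Meiring and Petersen (2023) already avoid separation of the empirical minimizer. They also record that the local Fréchet cost is a scalar smoother for each fixed $\nu$. Their proof, for the harder single index problem, uses Brownian bridge approximations. Im and Jeon (2026) treat Riemannian predictors, using empirical process conditions on kernel classes and assumptions on an intermediate smoothed minimizer.

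The devices we use instead are individually standard. A finite net of the response space is combined with Bernstein's inequality by Capitaine et al. (2024) in their work on Fréchet forests. Discretizing the predictor is routine for scalar kernel estimators, and counting neighbor sets follows the Euclidean nearest neighbor theory (see Devroye, 1978). Proposition 1 is the usual compactness argument.

## 3. Uniform convergence for Fréchet regression models

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathcal X\times\Theta$. Here $(\mathcal X,d_{\mathcal X})$ is a compact metric space, $(\Theta,d)$ has diameter at most $D\in(0,\infty)$, and $\Omega\subseteq\Theta$ is compact. The main case is $\Theta=\Omega$. This is the setting of HXW, whose $\Omega$ is complete and totally bounded and whose regression proofs take $d(\nu,Y)$ to be bounded.

Fix a conditional distribution of $Y$ given $X$, and define

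$$
R(\nu,x)=\mathbb E[d^2(\nu,Y)\mid X=x],\qquad
\widehat R(\nu,x)=\sum_{i=1}^n\widehat w_i(x)\,d^2(\nu,Y_i).
$$

Let $r(x)$ and $\widehat r(x)$ be their sets of minimizers over $\Omega$. The only geometric fact we need is

$$
|d^2(\nu,y)-d^2(\nu',y)|\le 2D\,d(\nu,\nu'). \tag{3}
$$

It makes both costs continuous in $\nu$, so both sets are nonempty.

**Model 3.1 (Global).** Here $\mathcal X\subset\mathbb R^p$ and

$$
\widehat w_i(x)=n^{-1}\{1+(X_i-\widehat\mu)^\top\widehat\Sigma^{-1}(x-\widehat\mu)\},
$$

where $\widehat\mu$ and $\widehat\Sigma$ are the empirical versions of the mean $\mu$ and the nonsingular covariance matrix $\Sigma$ of $X$.

**Model 3.2 (Local).** Here $\mathcal X\subset\mathbb R$. For a kernel $K$ and a bandwidth $h$, put $u_i=(X_i-x)/h$ and $s_l=(nh)^{-1}\sum_i u_i^lK(u_i)$. Then

$$
\widehat w_i(x)=\frac{K(u_i)\,(s_2-s_1u_i)}{nh\,(s_0s_2-s_1^2)}.
$$

These are the local linear weights of Petersen and Müller (2019). The factor $X_i-x$ is missing from the formula as HXW reproduce it.

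**Model 3.3 (Kernel).** In the same notation, $\widehat w_i(x)=K(u_i)/(nh\,s_0)$.

**Model 3.4 ($k$-nearest neighbor).** Here $\widehat w_i(x)=1/k$ if $X_i$ is among the $k$ sample points nearest to $x$, and $\widehat w_i(x)=0$ otherwise. Ties go to the smaller index.

The weights may be defined arbitrarily when a denominator vanishes or $\widehat\Sigma$ is singular. The proofs show that the probability of this happening anywhere on $\mathcal X$ tends to zero.

The next proposition removes the supremum over $\Omega$ from (2).

**Proposition 2.** *Suppose that $M(\cdot,x)$ is $L$-Lipschitz on $\Omega$ for every $x$, and that*

(a) $W_n:=\sup_{x}\sum_i|\widehat w_i(x)|=O_p(1)$;

(b) $\sup_x|\widehat R(\nu,x)-M(\nu,x)|=o_p(1)$ *for each fixed $\nu\in\Omega$.*

*Then (2) holds with $\widehat M=\widehat R$.*

### 3.1. Global and local Fréchet regression

The population cost of Model 3.1 is

$$
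\widetilde R(\nu,x)=\mathbb E[w(X,x)\,d^2(\nu,Y)],\qquad w(z,x)=1+(z-\mu)^\top\Sigma^{-1}(x-\mu).
$$

Let $\widetilde r(x)$ be its set of minimizers over $\Omega$.

**Theorem 3.** *In Model 3.1, suppose that $\widetilde R$ satisfies (R1). Then $\sup_x d(\widehat r(x),\widetilde r(x))=o_p(1)$, and hence*

$$
\sup_{x\in\mathcal X}d(\widehat r(x),r(x))\le\sup_{x\in\mathcal X}d(\widetilde r(x),r(x))+o_p(1).
$$

The other three models use the following conditions, numbered to match those of HXW.

**(U1)** $K$ is a symmetric Lipschitz probability density, and $(1+u^2)K(u)$ is bounded and integrable.

**(U2)** $\mathcal X$ is a nondegenerate compact interval, or a finite union of such intervals. The predictor has a density $g$ that is continuous and positive on $\mathcal X$.

**(U3)** Every ball of positive radius in $\mathcal X$ contains $X$ with positive probability.

**(U4)** The closed balls of positive radius in $\mathcal X$ have finite Vapnik–Chervonenkis dimension $V$.

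**(U5)** $R(\nu,\cdot)$ is continuous for each $\nu\in\Omega$.

**Theorem 4.** *In Model 3.2, suppose that $R$ satisfies (R1) and that (U1), (U2) and (U5) hold. If $h\to0$ and $nh/\log n\to\infty$, then $\sup_x d(\widehat r(x),r(x))=o_p(1)$.*

The supremum includes the boundary of $\mathcal X$, and $K$ need not have compact support.

### 3.2. Kernel and $k$-NN Fréchet regression

**Theorem 5.** *In Model 3.3, under the assumptions of Theorem 4, $\sup_x d(\widehat r(x),r(x))=o_p(1)$.*

**Theorem 6.** *In Model 3.4, suppose that $R$ satisfies (R1) and that (U3)–(U5) hold. If $k/n\to0$ and $k/\log n\to\infty$, then $\sup_x d(\widehat r(x),r(x))=o_p(1)$.*

**Remark 1.** The hypotheses of HXW imply ours. Their kernel condition implies (U1), as checked at the end of Section S3. Their (U2) contains our density assumption and (U5), and their (U3)–(U5) imply ours directly.

HXW leave the shape of $\mathcal X\subset\mathbb R$ implicit, but use estimates of Chen and Müller (2022) that are stated for an interval. Some restriction of this kind is necessary. For example, at an isolated point of $\mathcal X$ the law of $(X,Y)$ does not determine $r(x)$.

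**Remark 2.** For their regression results, HXW also assume that the population minimizers are unique. In that case (R1) can be deleted from Theorems 3–6. Indeed, $\widetilde R$, and $R$ under (U5), are continuous in $x$ and uniformly Lipschitz in $\nu$. They are therefore jointly continuous, and Proposition 1 applies.

## 4. Conclusion

Uniform convergence of generalized conditional Fréchet means requires no convexity of the space or of the cost. For the four regression models with unique population means, the response space enters only through compactness and the Lipschitz bound (3). The results therefore apply equally to manifolds, whatever their curvature or cut loci, and to discrete spaces. We have not addressed rates of convergence, which require further assumptions.

---

# Supplementary Material

Section S1 fixes conventions. Sections S2 and S3 prove the results of Sections 2 and 3.

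## S1. Notations

As in HXW, $o_p$ and $O_p$ refer to outer probability. A statement holds with probability tending to one if the outer probability that it fails tends to zero. An infimum over the empty set is $+\infty$.

For a continuous function $\varphi$ on a compact $\mathcal X$, write

$$
\omega_\varphi(t)=\sup\{|\varphi(x)-\varphi(z)|:d_{\mathcal X}(x,z)\le t\}.
$$

This function is bounded and tends to zero as $t\to0$.

## S2. Proof of results in Section 2

**Proof of Theorem 1.** If $\nu\in\widehat m(x)$, the difference in braces in (1) is at most zero. Hence, whenever (1) holds, $d(\nu,m(x))<\zeta$ for all $x$ and all $\nu\in\widehat m(x)$. ∎

**Proof of Theorem 2.** For any $x$, any $\nu\in\widehat m(x)$ and any $m\in m(x)$,

$$
M(\nu,x)\le\widehat M(\nu,x)+\Delta_n\le\widehat M(m,x)+\Delta_n\le M(m,x)+2\Delta_n .
$$

Thus $\sup_x d(\widehat m(x),m(x))>\zeta$ implies $2\Delta_n\ge\eta(\zeta)$. The probability of this tends to zero by (R1) and (2). ∎

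**Proof of Proposition 1.** Suppose that $\eta(\zeta)=0$. Choose $(\nu_j,x_j)$ with $d(\nu_j,m(x_j))>\zeta$ and $M(\nu_j,x_j)-M(m(x_j),x_j)\to0$. Along a subsequence, $(\nu_j,m(x_j),x_j)$ converges to some $(\nu,m,x)$. By continuity, $m$ minimizes $M(\cdot,x)$ and $M(\nu,x)=M(m,x)$. Since $d(\nu,m)\ge\zeta$, this contradicts uniqueness. ∎

## S3. Proof of results in Section 3

**Proof of Proposition 2.** Let $N$ be a finite $\delta$-net of $\Omega$. By (3), $\widehat R(\cdot,x)$ is $2DW_n$-Lipschitz, so

$$
\Delta_n\le\max_{\nu\in N}\,\sup_x|\widehat R(\nu,x)-M(\nu,x)|+\delta\,(2DW_n+L).
$$

The first term is $o_p(1)$ by (b). Let $n\to\infty$ and then $\delta\to0$, using (a). ∎

By (3), $R$ is Lipschitz in $\nu$ with $L=2D$, and $\widetilde R$ with $L=2D\sup_{z,x\in\mathcal X}|w(z,x)|$. In view of Proposition 2 and Theorem 2, it remains to check (a) and (b) in each model. In Models 3.3 and 3.4 the weights are nonnegative and sum to one, so only (b) needs proof.

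From now on, $\nu$ is fixed and $f(y)=d^2(\nu,y)\in[0,D^2]$.

**Proof of Theorem 3.** By the law of large numbers, $\widehat\mu\to\mu$ and $\widehat\Sigma^{-1}\to\Sigma^{-1}$ in probability. Hence

$$
W_n\le1+\operatorname{diam}(\mathcal X)^2\,\|\widehat\Sigma^{-1}\|_{\rm op}=O_p(1),
$$

which is (a). Next,

$$
\widehat R(\nu,x)=\frac1n\sum_i f(Y_i)+\Big\{\frac1n\sum_i(X_i-\widehat\mu)f(Y_i)\Big\}^{\!\top}\widehat\Sigma^{-1}(x-\widehat\mu).
$$

This is an affine function of $x$ whose coefficients converge in probability to those of $\widetilde R(\nu,\cdot)$. Since $\mathcal X$ is bounded, (b) holds with $M=\widetilde R$. The second assertion follows from the triangle inequality $d(\mathcal A,\mathcal C)\le d(\mathcal A,\mathcal B)+d(\mathcal B,\mathcal C)$ for nonempty sets. ∎

The remaining models share one crude form of Bernstein's inequality.

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be independent, with $|Z_i|\le b$ and $\sum_i\mathbb E|Z_i|\le A$, where $A,b>0$. For $0<\varepsilon\le2A$,*

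$$
\mathbb P\Big\{\Big|\sum_i(Z_i-\mathbb EZ_i)\Big|>\varepsilon\Big\}\le2\exp\Big(-\frac{\varepsilon^2}{4Ab}\Big).
$$

**Proof.** Put $\lambda=\varepsilon/(2Ab)$, so that $|\lambda Z_i|\le1$. Since $e^t\le1+t+t^2$ on $[-1,1]$,

$$
\mathbb Ee^{\pm\lambda Z_i}\le\exp(\pm\lambda\,\mathbb EZ_i+\lambda^2b\,\mathbb E|Z_i|).
$$

By independence and Markov's inequality, each tail has probability at most $\exp(-\lambda\varepsilon+\lambda^2Ab)=\exp\{-\varepsilon^2/(4Ab)\}$. ∎

For $l=0,1,2$, define the following functions of $x$ and $h$:

$$
t_l=\frac1{nh}\sum_iu_i^lK(u_i)f(Y_i),\qquad
\kappa_l=\int_{I_x}u^lK(u)\,du,\qquad I_x=\{u:x+hu\in\mathcal X\}.
$$

By (U1), the $\kappa_l$ are bounded uniformly in $x$ and $h$.

**Lemma 2.** *Assume (U1), (U2) and (U5), and let $h\to0$ with $nh/\log n\to\infty$. Then, uniformly in $x\in\mathcal X$ and for $l=0,1,2$,*

$$
t_l=\kappa_l\,g(x)R(\nu,x)+o_p(1),\qquad s_l=\kappa_l\,g(x)+o_p(1).
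$$

**Proof.** We treat $t_l$. The same argument, with $f$ and $R$ replaced by $1$, treats $s_l$. The function $G(u)=u^lK(u)$ is bounded and integrable, and $\varphi=gR(\nu,\cdot)$ is continuous on $\mathcal X$.

**Step I (the mean).** A change of variables gives $\mathbb Et_l=\int_{I_x}G(u)\varphi(x+hu)\,du$. By dominated convergence,

$$
\sup_x|\mathbb Et_l-\kappa_l\varphi(x)|\le\int_{\mathbb R}|G(u)|\,\omega_\varphi(h|u|)\,du\to0 .
$$

**Step II (the fluctuation).** For a constant $C$ independent of $x$ and $n$, the summands $Z_i=(nh)^{-1}G(u_i)f(Y_i)$ satisfy

$$
|Z_i|\le\frac{C}{nh},\qquad \sum_i\mathbb E|Z_i|\le D^2\|g\|_\infty\int|G|\le C .
$$

Take an $n^{-5}$-net of $\mathcal X$ with $O(n^5)$ points, and let $0<\varepsilon\le 2C$. By Lemma 1, the probability that $|t_l-\mathbb Et_l|>\varepsilon$ at some point of the net is at most

$$
O(n^5)\exp\{-nh\varepsilon^2/(4C^2)\}\to0 .
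$$

On $|u|\le\operatorname{diam}(\mathcal X)/h$, the function $G$ has Lipschitz constant $O(h^{-2})$. Hence $t_l$ and $\mathbb Et_l$ are Lipschitz in $x$ with a nonrandom constant $O(h^{-4})=O(n^4)$. Moving from $x$ to the nearest point of the net therefore changes $t_l-\mathbb Et_l$ by $O(1/n)$. ∎

**Proof of Theorems 4 and 5.** By (U2), there is an $a>0$ such that, for each $x\in\mathcal X$, the set $\mathcal X$ contains $[x,x+a]$ or $[x-a,x]$. Since $K$ is symmetric, $\kappa_0\ge\int_0^{a/h}K$ and

$$
\sigma:=\kappa_0\kappa_2-\kappa_1^2
=\frac12\iint_{I_x^2}(u-v)^2K(u)K(v)\,du\,dv
\ge\frac12\iint_{[0,a/h]^2}(u-v)^2K(u)K(v)\,du\,dv .
$$

Both lower bounds increase to positive limits as $h\downarrow0$. Thus, for small $h$, the quantities $g\kappa_0$ and $g^2\sigma$ are bounded away from zero uniformly in $x$.

Lemma 2 now gives, uniformly in $x$,

$$
\frac{t_0}{s_0}=\frac{g\kappa_0R(\nu,x)+o_p(1)}{g\kappa_0+o_p(1)}=R(\nu,x)+o_p(1)
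$$

and

$$
\frac{s_2t_0-s_1t_1}{s_0s_2-s_1^2}=\frac{g^2\sigma R(\nu,x)+o_p(1)}{g^2\sigma+o_p(1)}=R(\nu,x)+o_p(1).
$$

The left sides equal $\widehat R(\nu,x)$ in Models 3.3 and 3.2, respectively. This proves (b) for both.

For (a) in Model 3.2, the Cauchy–Schwarz inequality gives $|s_1|\le(nh)^{-1}\sum_i|u_i|K(u_i)\le\sqrt{s_0s_2}$. Therefore

$$
W_n\le\sup_x\frac{2s_0s_2}{s_0s_2-s_1^2}=O_p(1). \qquad\blacksquare
$$

**Proof of Theorem 6.** Let $J(x)$ be the index set of the $k$ nearest neighbors of $x$, and write $F=R(\nu,\cdot)$. Then

$$
\widehat R(\nu,x)-F(x)=\frac1k\sum_{i\in J(x)}\{F(X_i)-F(x)\}+\frac1k\sum_{i\in J(x)}\{f(Y_i)-F(X_i)\}. \tag{S1}
$$

**Step I (the first term).** Cover $\mathcal X$ by finitely many balls of radius $\delta$. By (U3), the law of large numbers and $k/n\to0$, with probability tending to one each of these balls contains at least $k$ sample points. In that case the neighbors of every $x$ lie within $2\delta$ of it, and the first term of (S1) is at most $\omega_F(2\delta)$ in absolute value. Since $\delta$ is arbitrary, this term is $o_p(1)$ uniformly in $x$.

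**Step II (the second term).** Call $\{i\le n:X_i\in B\}$ a *trace* if $B$ is a closed ball of positive radius, and count the empty set as a trace too. Sauer's lemma (Sauer, 1972) states that a class of Vapnik–Chervonenkis dimension $V$ cuts out at most $\sum_{j\le V}\binom nj\le(n+1)^V$ subsets of any $n$ points. So there are at most $2(n+1)^V$ traces.

Let $\rho$ be the distance from $x$ to its $k$th neighbor. Since the sample is finite, both

$$
T=\{i:d_{\mathcal X}(X_i,x)<\rho\}\quad\text{and}\quad T'=\{i:d_{\mathcal X}(X_i,x)\le\rho\}
$$

are traces. By the rule for ties, $J(x)=T\cup(T'\cap\{1,\dots,j\})$ for some $1\le j\le n$.

Let $\mathcal J$ be the family of all $k$-element sets of this form, with $T$ and $T'$ arbitrary traces. It contains every $J(x)$ and has at most $4n(n+1)^{2V}$ members. It depends only on $X_1,\dots,X_n$, and does so measurably, because being a trace is an open condition on these points.

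Given $X_1,\dots,X_n$, the variables $f(Y_i)$ are independent with means $F(X_i)$. Apply Lemma 1 conditionally to each $J\in\mathcal J$, with $Z_i=k^{-1}f(Y_i)\mathbf 1\{i\in J\}$, $b=D^2/k$ and $A=D^2$. For $0<\varepsilon\le2D^2$, a union bound gives

$$
\mathbb P\Big\{\max_{J\in\mathcal J}\Big|\frac1k\sum_{i\in J}\{f(Y_i)-F(X_i)\}\Big|>\varepsilon\Big\}
\le8n(n+1)^{2V}\exp\Big(-\frac{k\varepsilon^2}{4D^4}\Big).
$$

This tends to zero because $k/\log n\to\infty$. Hence the second term of (S1) is also $o_p(1)$ uniformly in $x$, which proves (b). ∎

**Proof of the kernel claim in Remark 1.** The kernel of HXW is a continuous symmetric density with $\int u^4K(u)\,du<\infty$ and $|K'|\le L_K$ on $\{K>0\}$, for some constant $L_K>0$. In particular, $(1+u^2)K(u)$ is integrable.

Suppose that $K(s)<K(t)$. Among the points from $s$ to $t$ at which $K$ equals $K(s)$, let $s'$ be the nearest to $t$. Then $K>0$ strictly between $s'$ and $t$, and the mean value theorem gives $K(t)-K(s)\le L_K|t-s|$. So $K$ is Lipschitz.

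It follows that, for $u\ge0$, we have $K\ge K(u)/2$ on $[u,\,u+K(u)/(2L_K)]$. Hence

$$
(1+u^4)K(u)^2\le4L_K\int(1+t^4)K(t)\,dt<\infty .
$$

By symmetry, $(1+u^2)K(u)$ is bounded on $\mathbb R$. ∎
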